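\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Time}{{\mathcal T}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Rt}{\R_\theta^\Omega}
\newcommand{\Rtp}{\R_{\theta'}^{\Omega'}}
\DeclareMathOperator{\ent}{ent}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{On the ordered ring of tempered random variables,\\
and an entropy classification for loosely Bernoulli noise}
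\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of an ergodic, aperiodic noise on a standard probability space
can be recovered from its tempered random variables. Their partial order alone
tells whether the entropy is zero, finite and positive, or infinite. This
invariant is complete for loosely Bernoulli noise, while in general each
entropy allows a continuum of nonisomorphic orders. For two discrete-time
noises on one probability space, an inclusion between the tempered classes
forces the entropies to be commensurable.
\end{abstract}

\section{Introduction}

\emph{Tempered random variables}, those which grow subexponentially along the
orbits of the driving noise $\theta$, take the place of constants in the theory
of random dynamical systems~\cite{arnold}. They are central to the extension, by
Marcondes de Freitas and Sontag~\cite{fs12}, of monotone systems with inputs and
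outputs~\cite{as} to random environments. There a scalar signal ranges over the
ring $\Rt$ of tempered random variables, characteristics are maps between such
spaces, and continuity refers to a \emph{tempered convergence} which, for
sequences, depends only on the partial order. Small-gain theorems for random
systems were later proved in~\cite{fs15,jl}.

The deterministic signal space is always $\R$, and the spaces of bounded or
integrable random variables do not involve $\theta$. So it is natural to ask:
how much does the ordered ring $\Rt$ know about the noise? For ergodic,
aperiodic noise on a standard probability space, with Kolmogorov--Sinai entropy
$\ent(\theta)$, we obtain the following answers.
\begin{itemize}
\item In discrete time, let $\theta$ and $\theta'$ act on the same probability
space, and let every $\theta$-tempered variable be $\theta'$-tempered. Then
almost every $\theta'$-orbit is covered by finitely many $\theta$-orbits, and
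$p\ent(\theta)=q\ent(\theta')$ for some positive integers $p,q$. For Bernoulli
shifts this relation is the only obstruction (Theorem~\ref{thm:comm}).
\item In discrete or continuous time, the abstract ordered set $\Rt$ determines
whether $\ent(\theta)$ is zero, finite and positive, or infinite. Loosely
Bernoulli noises, which include quasiperiodic, i.i.d.\ and white noise, yield
exactly three rings for each choice of time (Theorem~\ref{thm:three}).
\item Without the loosely Bernoulli hypothesis, each value of the entropy yields
a continuum of nonisomorphic ordered sets (Theorem~\ref{thm:many}).
\end{itemize}
Along the way we find, in discrete time and finite dimensions, exactly which
output functions preserve temperedness, and show that these also preserve
tempered convergence (Theorem~\ref{thm:output}). A sufficient Lipschitz
condition for the latter property was given in~\cite{fs12}.

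The question is modeled on Kaplansky's theorem that the lattice of continuous
functions determines a compact Hausdorff space~\cite{kaplansky}. We know of no
earlier comparison of the tempered variables of two noises. The closest results
concern orbit equivalence. Le Ma\^itre~\cite{lemaitre} recovers a transformation,
up to conjugacy and inversion, from its $L^1$ full group. Entropy is preserved
by orbit equivalences which respect suitable nested partitions~\cite{heicklen},
or whose cocycles are integrable~\cite{austin} or have finite Shannon
entropy~\cite{kl}. Here no correspondence between orbits is assumed, and it has
to be extracted from the order. Borrowed techniques are credited where they are
used.

\section{Tempered Random Variables}

We follow the terminology of~\cite{fs12}. Throughout, a measure preserving
dynamical system (\emph{MPDS})
$\theta=(\Omega,{\mathcal F},{\mathbb P},\{\theta_t\}_{t\in\Time})$, with
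$\Time=\Z$ or $\R$, is assumed to be \emph{ergodic and aperiodic, with
$(\Omega,{\mathcal F})$ standard Borel}. Two MPDS's under comparison have the
same $\Time$. A set is \emph{negligible} if it lies in an invariant null set,
and random variables which agree off a negligible set are identified. In
discrete time, negligible just means null.

\subsection{The Ordered Ring}

A random variable $r\colon\Omega\to\R$ is \emph{tempered} if, off a negligible
set,
\[
 \sup_{s\in\Time}|r(\theta_s\omega)|e^{-\gamma|s|}<\infty\,,\quad
 \forall\gamma>0\,.
\]
These variables form the ring $\Rt$, ordered pointwise. An \emph{order
isomorphism} is a monotone bijection with monotone inverse. It need not be
linear.

\begin{remark}\label{rem:ring}
Every ring isomorphism $\Rt\to\Rtp$ is an order isomorphism, since the
nonnegative elements are the squares. A sequence $r_n\in\Rt$ converges to
$r\in\Rt$ in the \emph{tempered sense} of~\cite{fs12}, written
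$r_n\to_\theta r$, if it converges off a negligible set and $|r_n-r|$ is
eventually dominated by one tempered variable. Equivalently, it is order bounded
and its upper and lower limits in the lattice $\Rt$ equal $r$. So order
isomorphisms preserve tempered convergence of sequences.
\end{remark}

It is convenient to take logarithms. Let $M(\theta)$ consist of the measurable
$f\colon\Omega\to[0,\infty)$ for which $e^f$ is tempered, and let $M_A(\theta)$
consist of those which vanish off $A$. These classes are closed under sums,
positive multiples and passage to smaller functions. A variable $r$ is tempered
if, and only if, $\log(1+|r|)\in M(\theta)$. An order isomorphism
$\Rt\to\Rtp$, translated so as to fix $0$, therefore gives an order isomorphism
$M(\theta)\to M(\theta')$.

\subsection{Facts from Ergodic Theory}

A discrete-time MPDS will be called a \emph{system} and written $(Y,\mu,T)$.
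Thus $f\in M(T)$ means that $f(T^nx)=o(|n|)$ almost everywhere. This holds for
integrable $f\ge0$, and clearly $M(T^p)=M(T)$ for $p\ge1$. We write $T_A$ for the
first return map to $A$, with the normalized measure. Return times grow
linearly, so restriction identifies $M_A(T)$ with $M(T_A)$. We use the following
classical results.
\begin{enumerate}
\item[(E1)] For measurable $f\colon Y\to[0,\infty)$, the quantity
$\limsup_{|n|\to\infty}f(T^nx)/|n|$ is almost everywhere $0$ or almost
everywhere $\infty$ (\cite{tanny}; \cite[Proposition 4.1.3]{arnold}).
\item[(E2)] We have $\ent(T_A)=\ent(T)/\mu(A)$, and a skew product with finite
fibers has the entropy of its base~\cite{cfs}.
\item[(E3)] $\ent(T)$ is the infimum of the Shannon entropies $H(\cQ)$ of the
countable generating partitions $\cQ$~\cite{rokhlin}.
\item[(E4)] Bernoulli shifts of equal entropy, finite or not, are
isomorphic~\cite{ornstein}.
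\item[(E5)] A continuous-time MPDS is isomorphic to the flow on
$\{(y,s);\ 0\le s<\rho(y)\}$ built over a system $(Y,\mu,T)$ under an integrable
roof $\rho>0$, and its entropy is then $\ent(T)/\int\rho\,d\mu$~\cite{cfs}.
Isomorphisms of flows may be taken to hold everywhere on invariant Borel sets of
full measure~\cite[Appendix B]{zimmer}.
\end{enumerate}
We call $T$ in (E5) a \emph{section} of $\theta$. A discrete-time MPDS is its own
section. In the representation (E5), a Borel set is negligible exactly when its
projection to $Y$ is null. The fiber over $T^ny$ is visited at times
$n\int\rho\,d\mu+o(|n|)$, and so
\begin{equation}\label{eq:fiber}
 f\in M(\theta)\quad\Longleftrightarrow\quad \sup_s f(\cdot,s)\in M(T)\,.
\end{equation}
(The supremum is measurable for the completion of $\mu$.)

We also use the \emph{mass transport} identity: if each point measurably sends
nonnegative masses to points of its orbit, then the expected masses sent and
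received are equal. A \emph{$T$-tiling} is a measurable partition of the orbits
into intervals (\emph{tiles}) of bounded length. For every integer $r\ge1$ there
is one with lengths in $[r,2r]$, obtained by cutting at a maximal measurable
$r$-separated set. If $\cK$ is a measurable partition into finite subsets of
orbits, we write $\cK(x)$ for the member containing $x$, and call
$\int|\cK(x)|^{-1}d\mu$ the \emph{density} of $\cK$. It is the measure of any
measurable set which contains one point of each member.

\subsection{Capacity}

\begin{definition}[Capacity]
Let $B_T(y,r):=\{T^ny;\ |n|<r\}$. For measurable $f\colon Y\to[0,\infty]$, set
\[
 U_T(f):=\bigcup_{y\in Y}B_T(y,f(y))
 =\{x;\ f(T^nx)>|n|\ \text{for some } n\in\Z\}\,.
\]
The \emph{capacity} of $f$ is $c_T(f):=\mu(U_T(f))$.
\end{definition}

Note that $c_T(\one_A)=\mu(A)$ and $U_T(\sup_jf_j)=\bigcup_jU_T(f_j)$.

\begin{lemma}\label{lem:cap}
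Let $f\colon Y\to[0,\infty]$ be measurable.
\begin{itemize}
\item[{\em(1)}] If $f\in M(T)$, then $c_T(f\one_{\{f>k\}})\to0$ as $k\to\infty$.
\item[{\em(2)}] If $f\notin M(T)$, then $c_T(f\one_{\{f>k\}})=1$ for every $k$.
\item[{\em(3)}] If $f=\sup_jf_j$, each $f_j\ge0$ is bounded, and
$\sum_jc_T(f_j)<\infty$, then $f\in M(T)$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (1), for almost every $x$, the inequality $f(T^nx)>|n|$ holds for only
finitely many $n$, so $x\notin U_T(f\one_{\{f>k\}})$ for large $k$. In case (2) it
holds for infinitely many $n$, by (E1), or by ergodicity if $f=\infty$ with
positive probability. In case (3), almost every $x$ lies in only finitely many
$U_T(f_j)$. Then $f(T^nx)-|n|$ is bounded above, and (E1) applies.
\end{proof}

\section{Maps Between Tempered Spaces}

\subsection{Output Functions}

The next lemma is an analogue of Krasnosel'skii's growth condition for
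superposition operators on $L^p$~\cite{krasnoselskii}.

\begin{lemma}\label{lem:linear}
Let $g_0\le g_1\le\cdots$ be measurable maps $Y\to[0,\infty)$. For
$f\colon Y\to\Z_{\ge0}$, write $g_f(x):=g_{f(x)}(x)$. If $g_f\in M(T)$ for every
integrable $f$, then there exist $C>0$ and $m\in M(T)$ such that $g_k\le Ck+m$
for all $k$.
\end{lemma}

\begin{proof}
Rounding up, we may take the $g_k$ to be integer-valued. Suppose that
$\sup_k(g_k-2^jk)\notin M(T)$ for every $j\ge1$, and fix $j$. By
Lemma~\ref{lem:cap}(2) and monotone convergence, there is an integer $K$ for
which
\[
 m_j:=\min\Big\{K,\ \max_{k\le K}(g_k-2^jk)\Big\}
\]
satisfies $c_T(m_j\one_{\{m_j>j\}})\ge1/2$. Let $k_j(x)\le K$ be the least index
attaining the maximum, and put $R_j:=(m_j+2^jk_j)\one_{\{m_j>j\}}$. Then $R_j$ is
bounded, $c_T(R_j)\ge1/2$, and
\[
 \max\{j,2^jk_j\}<R_j\le g_{k_j}\quad\text{on }\{R_j>0\}\,.
\]

We make a Vitali selection among the balls $B_T(y,R_j(y))$. Go through the
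finitely many positive radii in decreasing order, adding each time a maximal
measurable set of centers which keeps the selected balls disjoint. Let $A_j$ be
the set of selected centers. Each nonempty ball meets a selected ball at least
as large, so the selected intervals, tripled in length, cover $U_T(R_j)$. Hence
\[
 \frac16\le c_T(R_j\one_{A_j})=\int_{A_j}(2R_j-1)\,d\mu\le1\,.
\]
It follows that $\int_{A_j}k_j\,d\mu\le2^{-j}$, and so $f:=\sup_jk_j\one_{A_j}$ is
integrable. But $g_f\ge R_j>j$ on $A_j$. Thus $c_T(g_f\one_{\{g_f>j\}})\ge1/6$ for
all $j$, contradicting Lemma~\ref{lem:cap}(1).
\end{proof}

An \emph{output function}~\cite{fs12} is a measurable map $h(\omega,\xi)$ which is
continuous in the state $\xi$. A random vector is tempered if its norm is.

\begin{theorem}[Tempered Outputs]\label{thm:output}
Let $\Time=\Z$, and let $h\colon\Omega\times\R^n\to\R^d$ be an output function.
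The following are equivalent:
\begin{itemize}
\item[{\em(1)}] $h(\cdot,\xi(\cdot))$ is tempered for every tempered $\xi$;
\item[{\em(2)}] there exist $C>0$ and a tempered $L$ such that, almost surely,
$|h(\omega,\xi)|\le L(\omega)(1+|\xi|)^C$ for all $\xi\in\R^n$;
\item[{\em(3)}] $h(\cdot,0)$ is tempered, and
$h(\cdot,\xi_k(\cdot))\to_\theta h(\cdot,\xi(\cdot))$ whenever $\xi_k,\xi$ are
tempered and $\xi_k\to_\theta\xi$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (1). Select measurably a maximizer $\zeta_k(\omega)$ of $|h(\omega,\cdot)|$
on the closed ball of radius $e^k$, and let
$g_k:=\log(1+|h(\cdot,\zeta_k)|)$. If $f$ is integrable, then $\zeta_f$ is
tempered, so Lemma~\ref{lem:linear} applies. Taking
$k=\lceil\log(1+|\xi|)\rceil$ gives (2) with $L=e^{m+C}$.

Assume (2). Pointwise convergence in (3) follows from continuity. If
$|\xi_k-\xi|\le r$ with $r$ tempered, then the outputs differ by at most the
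tempered variable $2L(1+|\xi|+r)^C$.

Assume (3), and let $\xi$ be tempered. Then
$\xi\one_{\{|h(\cdot,\xi)|>k\}}\to_\theta0$. So, for some $k$, the variable
$|h(\cdot,\xi)|$ has a tempered bound on the set where it exceeds $k$. This gives
(1).
\end{proof}

\subsection{Order Isomorphisms}

\begin{definition}[Gluing]
Two systems $(Y,\mu,T)$ and $(Y',\nu,S)$ are \emph{glued along $D$} if a subset of
$Y$ of positive measure has been identified with a subset of $Y'$ by a Borel
bijection which preserves null sets in both directions, and $D$ is the common
set. Functions vanishing off $D$ are then regarded as defined on both spaces.
\end{definition}

No compatibility between $T$ and $S$ is required. Since orbits are countable,
null sets can be discarded together with all the points reached from them by $T$
and $S$.

\begin{proposition}\label{prop:glue}
Suppose that $\Rt$ and $\Rtp$ are order isomorphic, and let $T,S$ be sections of
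$\theta,\theta'$. Then $T$ and $S$ can be glued along a set $D$ so that
$M_D(T)=M_D(S)$.
\end{proposition}

\begin{proof}
{\bf Supports.} Let $\Phi\colon M(\theta)\to M(\theta')$ be an order isomorphism.
It preserves $0$ and minima. Now $\{f>0\}\subseteq\{g>0\}$, modulo negligible sets,
if and only if $\min(u,g)=0$ implies $\min(u,f)=0$ for $u\in M(\theta)$. Also,
every indicator belongs to $M(\theta)$. So there is an isomorphism $\phi$ between
the Boolean algebras of Borel sets modulo negligible sets such that
$\Phi(M_B(\theta))=M_{\phi(B)}(\theta')$. Since $f\one_B$ is the largest element of
$M_B(\theta)$ below $f$,
\begin{equation}\label{eq:local}
 \Phi(f\one_B)=\Phi(f)\one_{\phi(B)}\,.
\end{equation}

{\bf Passing to sections.} In continuous time, $\phi(Y\times\{0\})$ is not
negligible. By the Jankov--von Neumann selection
theorem~\cite[18.1]{kechris}, it contains the graph $G$ of a Borel function on a
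set $A'\subseteq Y'$ of positive measure. Then $\phi^{-1}(G)=A\times\{0\}$ with
$\mu(A)>0$. By (\ref{eq:fiber}), $\Phi$ restricts to an order isomorphism
$M_A(T)\to M_{A'}(S)$. In discrete time we have this with $A=Y$ and $A'=Y'$. In
both cases $\phi$ becomes an isomorphism between the Borel sets of $A$ and of $A'$
modulo null sets, and is thus induced by a point map~\cite[15.10]{kechris}. We
use that map to identify $A$ with $A'$.

{\bf Removing the nonlinearity.} Choose $D\subseteq A$ of positive measure on
which $d\nu/d\mu$ and $d\mu/d\nu$ are bounded, and let $g_k:=\Phi^{-1}(k\one_D)$. If
$f\colon Y\to\Z_{\ge0}$ is $\mu$-integrable, then $f\one_D\in M(S)$, and
(\ref{eq:local}) gives $g_f=\Phi^{-1}(f\one_D)\in M(T)$. By
Lemma~\ref{lem:linear}, $g_k\le Ck+m$ with $m\in M(T)$.

Given any $f\in M_D(T)$, let $u:=\Phi(f+(m+C)\one_D)\in M_D(S)$. On $D$ we have
\[
 f+m+C=\Phi^{-1}(u)\le\Phi^{-1}(\lceil u\rceil)=g_{\lceil u\rceil}
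 \le C(u+1)+m\,.
\]
Hence $f\le Cu$, and so $f\in M_D(S)$. The reverse inclusion is symmetric.
\end{proof}

\section{Orbits and Entropy}

\subsection{Comparison of Capacities}

We now turn an inclusion of tempered classes into an inequality, by the
exhaustion argument behind Nikishin's theorem~\cite{nikishin}. A \emph{test
function on $D$} is a bounded, measurable, $\Z_{\ge0}$-valued function which
vanishes off $D$.

\begin{proposition}\label{prop:weak}
Let $T,S$ be glued along $D$, with $M_D(T)\subseteq M_D(S)$. Then there exist
$C>0$ and sets $E\subseteq Y'$, $F\subseteq D$ of positive measure such that
\begin{itemize}
\item[{\em(1)}] $\nu(E\cap U_S(f))\le C\,c_T(f)$ for every test function $f$ on $D$;
\item[{\em(2)}] $c_S(f)\le C\,c_T(f)$ for every test function $f$ on $F$.
\end{itemize}
\end{proposition}

\begin{proof}
(1) Let $\epsilon:=\nu(D)/2$. We claim that there is a $\delta>0$ such that
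$c_T(f)\le\delta$ implies $c_S(f)\le\epsilon$, for test functions on $D$. If not,
pick $f_j$ with $c_T(f_j)\le2^{-j}$ and $c_S(f_j)>\epsilon$. By
Lemma~\ref{lem:cap}(3), $f:=\sup_jf_j$ lies in $M_D(T)$, hence in $M(S)$. For all
$j$ and $k$,
\[
 \epsilon<c_S(f_j)\le c_S(f\one_{\{f>k\}})+2k\,\nu(\{f_j>0\})\,.
\]
The last term tends to $0$ as $j\to\infty$, because $\mu(\{f_j>0\})\le2^{-j}$.
Letting then $k\to\infty$ contradicts Lemma~\ref{lem:cap}(1).

Call $B\subseteq Y'$ \emph{cheap} if $\nu(B)>0$ and $B\subseteq U_S(f)$ for some test
function $f$ on $D$ with $c_T(f)\le\delta\nu(B)$. Take a maximal disjoint family of
cheap sets, which is necessarily countable. For any finite subfamily, the
maximum of the associated functions has $T$-capacity at most $\delta$. By the
claim, the union of the whole family has measure at most $\epsilon$. Let $E$ be
its complement, so that $\nu(E\cap D)>0$. No set $E\cap U_S(f)$ is cheap, which is
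(1) with constant $1/\delta$.

(2) By the ergodic theorem, there exist $\kappa>0$ and $F\subseteq E\cap D$ of
positive measure such that $|E\cap B_S(y,r)|\ge\kappa r$ for all $y\in F$ and
$r\ge1$. Let $f$ be a test function on $F$, and let $x\in B_S(y,r)$ with $r=f(y)$.
The ball $B_S(x,2r)$ has fewer than $4r$ points, and at least $\kappa r$ of them lie
in $E\cap U_S(f)$. The two-sided maximal ergodic inequality gives
$c_S(f)\le(8/\kappa)\,\nu(E\cap U_S(f))$. Now apply (1).
\end{proof}

\begin{lemma}\label{lem:count}
Let $T,S$ be glued along $D$. Suppose that $E\subseteq Y'$ and $F\subseteq D$ satisfy
$\nu(E\cap U_S(f))\le C\,c_T(f)$ for all test functions $f$ on $F$. Given a
$T$-tiling $\cI$, set
\[
 W(I):=\bigcup_{y\in I\cap F}B_S(y,|I|)\,,\qquad
 N(x):=\#\{I\in\cI;\ x\in W(I)\}\,.
\]
Then $\int_EN\,d\nu\le3C$.
\end{lemma}

\begin{proof}
Let $\cQ$ be a finite partition of $Y$. For $Q\in\cQ$, let $Y_Q$ be the union of the
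tiles whose first point lies in $Q$, and let
$f_Q(y):=|\cI(y)|\one_{F\cap Y_Q}(y)$. Then $c_T(f_Q)\le3\mu(Y_Q)$. Summing over $Q$,
\[
 \int_E\#\{Q\in\cQ;\ x\in U_S(f_Q)\}\,d\nu(x)\le3C\,.
\]
Along a refining sequence of partitions which separates points, the integrand
increases to $N(x)$.
\end{proof}

\subsection{An Entropy Formula}

The lemma says that a long $S$-interval typically meets only a bounded number
of $T$-intervals of comparable length. We next show that such a property
preserves entropy. The idea of recording an orbit equivalence on a sparse
connected graph is taken from Austin~\cite{austin}. On $\Z$ it needs the
preliminary sorting step below.

\begin{proposition}\label{prop:entropy}
Let $T$ and $S$ be systems on $(Y,\mu)$ with the same orbits. Suppose that, for
some $C$ and all large $r$, there exist a $T$-tiling and an $S$-tiling, with tiles of
length at most $r$, whose common refinement has density at most $C/r$. Then
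$\ent(T)=\ent(S)$.
\end{proposition}

\begin{proof}
Take $r_1$ large and $r_{j+1}:=r_j^2$. Let $\cI_j,\cJ_j$ be the two tilings for
$r=r_j$, and let $\cK_j$ be their common refinement. All three have density at most
$C/r_j$. Fix a Borel linear order on $Y$. Let $z_j(x)$ be the largest point of
$\cK_j(x)$, and let $Z_j$ be the range of $z_j$. Then $\mu(Z_j)\le C/r_j$.

{\bf Sorting.} Measurably rearrange the points within each tile of $\cI_1$ so
that each member of $\cK_1$ occupies consecutive places, in increasing order.
The successor map $\tilde T$ of the rearranged orbits is conjugate to $T$ by a
permutation of each tile, and this permutation preserves $\mu$. Obtain $\tilde S$
from $S$ and $\cJ_1$ in the same way. Then $\tilde Tx=\tilde Sx$ for $x\notin Z_1$.

{\bf Labels.} For $x\in Z_j$, write $z_{j+1}(x)=\tilde T^ax=\tilde S^bx$ and set
$\ell_j(x):=(a,b)$. Off $Z_j$, let $\ell_j$ be a blank symbol. Sorting moves a point
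by fewer than $r_1$ places, so $|a|,|b|\le3r_{j+1}$. Thus
\[
 H(\ell_j)\le H(\one_{Z_j})+2\mu(Z_j)\log(7r_{j+1})
 =O\Big(\frac{\log r_j}{r_j}\Big)\,,
\]
with a constant depending only on $C$. Almost every point has finitely many
nonblank labels. So $\ell:=(\ell_j)_{j\ge1}$ defines a countable partition, and
$H(\ell)\to0$ as $r_1\to\infty$.

{\bf Connectedness.} Join $x$ to $\tilde Sx$ when $x\notin Z_1$, and to $z_{j+1}(x)$
when $x\in Z_j$. We claim that this graph is connected on almost every orbit. Any
$x$ is connected to the points $x_1:=z_1(x)$ and $x_{j+1}:=z_{j+1}(x_j)$, and
\[
 x_j\in B_T(x,2r_j)\cap B_S(x,2r_j)\,.
\]
The inclusions $B_T(x,3r_j)\subseteq\cI_{j+1}(x)$ and
$B_S(x,3r_j)\subseteq\cJ_{j+1}(x)$ both hold off a set of measure at most
$12r_jC/r_{j+1}=12C/r_j$. Hence they hold for all large $j$, almost surely. If $y$
is in the orbit of $x$ and $j$ is large, then $x_j$ and $y_j$ both lie in
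$\cK_{j+1}(x)$. Therefore $x_{j+1}=y_{j+1}$, proving the claim.

{\bf Decoding.} Given $x$, define a bijection $\pi$ of $\Z$ by
$\tilde S^nx=\tilde T^{\pi(n)}x$. The sequence $(\ell(\tilde S^nx))_{n\in\Z}$
specifies the edges of the graph and the increment of $\pi$ along each edge. Since
$\pi(0)=0$ and the graph is connected, the sequence determines $\pi$. So, if $\cQ$
is a generator for $\tilde T$, then $\cQ$ and $\ell$ together separate points under
$\tilde S$. By (E3), $\ent(S)\le\ent(T)+H(\ell)$. Let $r_1\to\infty$, and then
exchange the roles of $T$ and $S$.
\end{proof}

\begin{theorem}[Entropy Formula]\label{thm:formula}
Let $T,S$ be glued along $D$, with $M_D(T)\subseteq M_D(S)$. Then there exist a set
$A\subseteq D$ of positive measure and positive integers $p,q$ such that
\[
 \frac{p\,\ent(T)}{\mu(A)}=\frac{q\,\ent(S)}{\nu(A)}\,.
\]
\end{theorem}

\begin{proof}
Take $F$ and $C$ from Proposition~\ref{prop:weak}(2). For each $r$, choose a
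$T$-tiling $\cI_r$ with lengths in $[2r,4r]$ and an $S$-tiling $\cJ_r$ with lengths in
$[r,2r]$. Let $\cK_r$ be the partition of $F$ into the nonempty sets $I\cap J\cap F$.
If such a set is nonempty, then $J\subseteq W(I)$. So the number of members of
$\cK_r$ inside $J$ is at most $N(x)$, for each $x\in J$. Averaging over the tiles $J$
and applying Lemma~\ref{lem:count} with $E=Y'$, we get
\begin{equation}\label{eq:density}
 \int_F\frac{d\nu(x)}{|\cK_r(x)|}\le\frac1r\int N\,d\nu\le\frac{3C}r\,.
\end{equation}

{\bf A common subrelation.} Two points of $F$ are in the same \emph{class} if they
share both their $T$-orbit and their $S$-orbit. Each member of $\cK_r$ lies in one
class. By mass transport, almost no infinite class has a first or last point in
either orbit. So, on the union of the infinite classes, we may define bijections
$\hat T$ and $\hat S$ which send a point to the next point of its class along $T$ and
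along $S$. Both preserve $\mu$ and $\nu$, since they move points within both kinds
of orbits. Apply the ergodic theorem to the nonnegative jump lengths of $\hat T$
and $\hat S$. It shows that almost every class has a two-sided asymptotic density,
possibly zero, in each of its two orbits.

Put $\kappa:=\nu(F)/(6C)$. By (\ref{eq:density}), $|\cK_r(x)|\ge\kappa r$ on a set
of measure at least $\nu(F)/2$. The points for which this happens for infinitely
many $r$ therefore form a set of positive measure. Their classes have both
densities positive, because $\cK_r(x)\subseteq B_T(x,4r)\cap B_S(x,4r)$. Hence, for
some $\eta>0$, the union $F_0$ of the classes with both densities at least $\eta$
has positive measure.

A $\hat T$-invariant subset of $F_0$ of positive measure contains a class in almost
every $T$-orbit, and so has $\mu$-measure at least $\eta$. Thus there is a minimal
such subset $A$. On $A$, the maps $\hat T$ and $\hat S$ are ergodic and aperiodic, and
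have the same orbits. By ergodicity, the normalized restrictions of $\mu$ and
$\nu$ to $A$ coincide. Intersecting the tiles of $\cI_r$ and $\cJ_r$ with the classes
in $A$ gives a $\hat T$-tiling and an $\hat S$-tiling, with lengths at most $4r$,
whose common refinement is the restriction of $\cK_r$ to $A$. By
(\ref{eq:density}) and Proposition~\ref{prop:entropy},
$\ent(\hat T|_A)=\ent(\hat S|_A)$.

{\bf Counting classes.} The number $p$ of classes of $A$ in a $T$-orbit is almost
everywhere constant, and $1\le p\le1/\eta$. Consider the pairs $(x,\Gamma)$, where
$x\in Y$ and $\Gamma$ is one of these $p$ classes in the orbit of $x$, chosen
uniformly. The map $(x,\Gamma)\mapsto(Tx,\Gamma)$ is a skew product over $T$ with
$p$-point fibers. The set of pairs with $x\in\Gamma$ has measure $\mu(A)/p$, it meets
every orbit, and its first return map is $\hat T|_A$. By (E2),
$\ent(\hat T|_A)=p\ent(T)/\mu(A)$. The same argument applies to $S$.
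\end{proof}

\begin{theorem}[Commensurability]\label{thm:comm}
Let $\theta,\theta'$ be discrete-time MPDS's on the same probability space, and
suppose that $\Rt\subseteq\R_{\theta'}^\Omega$. Then almost every $\theta'$-orbit
is covered by finitely many $\theta$-orbits, and
\begin{equation}\label{eq:comm}
 p\ent(\theta)=q\ent(\theta')\quad\text{for some positive integers }p,q\,.
\end{equation}
Conversely, two Bernoulli shifts satisfying {\em(\ref{eq:comm})} have isomorphic
copies, on one probability space, with the same tempered random variables.
\end{theorem}

\begin{proof}
Write $T=\theta_1$ and $S=\theta'_1$, glued along $D=\Omega$. Since $\mu=\nu$,
Theorem~\ref{thm:formula} gives (\ref{eq:comm}). Next apply
Lemma~\ref{lem:count} with $F=\Omega$, with $E$ from
Proposition~\ref{prop:weak}(1), and with tiles of length at least $r$. The number
of $T$-orbits meeting $B_S(x,r)$ is at most $N(x)$, so its integral over $E$ is at
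most $3C$. Letting $r\to\infty$, the $S$-orbit of almost every $x\in E$ meets finitely
many $T$-orbits. This property is $S$-invariant, and thus holds almost everywhere.

For the converse, (E4) allows us to arrange that $T^p=S^q$. Then
$M(T)=M(T^p)=M(S)$.
\end{proof}

\section{Classification}

\subsection{Loosely Bernoulli Noise}

The \emph{entropy type} of $\theta$ records whether $\ent(\theta)$ is zero, finite
and positive, or infinite. Two MPDS's are \emph{Kakutani equivalent} if they are
isomorphic to towers (if $\Time=\Z$) or flows (if $\Time=\R$) with integrable heights
over a common system. About the \emph{loosely Bernoulli} class we need only two
facts~\cite{feldman,katok,orw}. It contains the Bernoulli shifts and the dyadic
odometer, and any two of its members with the same $\Time$ and the same entropy
type are Kakutani equivalent.

\begin{theorem}[Three Rings]\label{thm:three}
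Let $\Time=\Z$ or $\R$. Among the statements
\begin{itemize}
\item[{\em(1)}] $\Rt$ and $\Rtp$ are isomorphic rings,
\item[{\em(2)}] $\Rt$ and $\Rtp$ are order isomorphic,
\item[{\em(3)}] $\theta$ and $\theta'$ have the same entropy type,
\end{itemize}
we always have {\em(1)}$\Rightarrow${\em(2)}$\Rightarrow${\em(3)}. If $\theta$ and
$\theta'$ are loosely Bernoulli, then all three are equivalent.
\end{theorem}

\begin{proof}
The first implication is Remark~\ref{rem:ring}. The second follows from
Proposition~\ref{prop:glue}, Theorem~\ref{thm:formula} and (E5). Now assume (3),
with $\theta,\theta'$ loosely Bernoulli.

{\bf Continuous time.} Represent both flows over one base, with roofs $\rho$ and
$\rho'$. The bijection $(y,s)\mapsto(y,s\rho'(y)/\rho(y))$ preserves negligible sets
and suprema over fibers. By (\ref{eq:fiber}), it induces a ring isomorphism.

{\bf Tame maps.} In discrete time fibers cannot be stretched, and we argue
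differently. Call a bijection between subsets of two systems \emph{tame} if it
defines a gluing with $M_D(T)=M_D(S)$. For instance, an isomorphism of $T$ onto a
first return map of $S$ is tame. Tame maps are closed under restriction,
composition, inversion, and finite unions with disjoint domains and disjoint
ranges. The Schr\"oder--Bernstein construction assembles a bijection from a
restriction of one injection and a restriction of the inverse of the other. So
tame injections in both directions yield a tame bijection, and hence a ring
isomorphism.

{\bf Comparison of towers.} We recall a fact from~\cite{orw}: if two towers over
a system $V$ have heights $a,b$ with $\int a<\int b$, then the first is isomorphic to
a first return map of the second. Indeed,
\[
 w:=\sup_{n\ge0}\sum_{i=1}^n(a-b)\circ V^{-i}
\]
is finite by the ergodic theorem, and $w\circ V=\max\{w+a-b,0\}$. The height
$a+w-w\circ V=\min\{a+w,b\}$ lies between $1$ and $b$. It is cohomologous to $a$, so
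its tower is isomorphic to that of $a$.

{\bf Discrete time.} According to the entropy type, let $V$ be the dyadic
odometer, the fair coin shift, or the Bernoulli shift with uniform marginal on
$[0,1]$, and let $\lambda$ be its measure. It suffices to find a tame bijection
between $V$ and any loosely Bernoulli system $(Y,\mu,T)$ of the same type.

For each $k$, the space of $V$ splits into $2^k$ sets $P$ of equal measure, each a
tame image of the whole space. For the odometer, take the cylinders, on which
$V_P\cong V$. For a Bernoulli shift, the first return map to an event of
probability $1/2$ which depends on one coordinate is Bernoulli, because the
excursions are independent. By (E2) and (E4), it is isomorphic to the square of
the shift. Splitting $k$ times gives $V_P\cong V^{2^k}$, and we recall that
$M(V^{2^k})=M(V)$. In all cases, matching levels with the sets $P$ gives a tame
bijection between $V$ and the tower $\hat V$ of constant height $2^k$ over $V$.

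By Kakutani equivalence, $T_A\cong V_{A'}$ for some $A,A'$. Put
$t:=\lambda(A')/\mu(A)$, and choose $k$ with $2^{-k}<t<2^k$. Choose $P$ such that
$G:=P\cap A'$ has positive measure. By Kac's formula, $V_P$, $T$ and $\hat V$ are
towers over $V_G$ with mean heights
\[
 \frac{2^{-k}}{\lambda(G)}<\frac t{\lambda(G)}<\frac{2^k}{\lambda(G)}\,.
\]
So there are tame injections from $V_P$ into $T$ and from $T$ into $\hat V$. These give
tame injections between $V$ and $T$ in both directions.
\end{proof}

\begin{example}[Coins and Dice]
The shifts generated by a fair coin and by a fair die have isomorphic rings of
tempered variables. However, $\log6/\log2$ is irrational. So, no matter how the two
shifts are realized on one probability space, each has a tempered variable which
is not tempered for the other.
\end{example}

\begin{example}[Continuous Time]
An irrational flow on the two-torus, the geodesic flow of a compact hyperbolic
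surface, and the Wiener shift are loosely Bernoulli, and they represent the
three entropy types. No two of their signal spaces $\Rt$ are related by a monotone
bijection with monotone inverse.
\end{example}

\subsection{General Noise}

The order sees much more than the entropy type. To show this we use a variant of
Feldman's patterns~\cite{feldman}, which also underlie the uncountable families
of Kakutani classes in~\cite{orw}. Those results cannot be quoted here, since we
have not obtained a Kakutani equivalence from an order isomorphism.

Choose powers of two $L_j(a,i)$, for $j\ge1$, $a\in\{0,1\}$ and $0\le i<2^{j+1}$. We
require that, in the lexicographic order of $(j,a,i)$, the successor of
$L_j(a,i)$ be at least $2^j$ times as large. Put $b_j:=L_j(0,0)$.

Fix $\alpha=(\alpha_j)_{j\ge1}$ with $\alpha_j\in\{0,1\}$. An
\emph{$\alpha$-configuration} is a nested sequence of partitions of $\Z$ into
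\emph{$j$-blocks}, which are intervals of length $b_j$, each carrying a \emph{color}
in $\{0,\dots,2^j-1\}$. It must obey the following rule. A $(j+1)$-block of color $i$
is cut into \emph{$j$-runs} of length $L_j(\alpha_j,i)$. All $j$-blocks in a run have
the same color, and these colors cycle through $0,1,\dots,2^j-1$ from one run to the
next.

The configurations form a nonempty compact metrizable space on which the shift
acts, and we choose any ergodic invariant measure. The resulting system is
aperiodic, since $b_j\to\infty$. The factor which records the colored $j$-blocks has
entropy at most $(j\log2)/b_j$. These factors increase to the whole system, which
therefore has entropy zero.

Given $\eta\in[0,\infty]$, let $(Y_\alpha,\mu_\alpha,T_\alpha)$ be the product of this
system with a Bernoulli shift of entropy $\eta$, omitted if $\eta=0$. It is ergodic
and has entropy $\eta$. Write $\tau_j^\alpha(x)$ for the color of the $j$-block
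containing $x$, and
\[
 \lambda_j^\alpha(x):=L_j(\alpha_j,\tau^\alpha_{j+1}(x))
\]
for the length of its $j$-run. For $C\ge1$, we say that two glued systems are
\emph{$C$-comparable on $F$} if their capacities of any test function on $F$ differ by
a factor of at most $C$. Their measures on $F$ then do so as well.

\begin{lemma}\label{lem:propagate}
Let $T_\alpha$ and $T_\beta$ be glued along $F$ and $C$-comparable on $F$. If
$\tau_k^\alpha=\tau_k^\beta$ on a subset of $F$ of $\mu_\alpha$-measure greater than
$12C^22^{-k}$, then $\alpha_j=\beta_j$ for all $j\ge k$.
\end{lemma}

\begin{proof}
Let
\[
 G_j:=\{x\in F;\ \tau_j^\alpha(x)=\tau_j^\beta(x),\
 \lambda_j^\alpha(x)>\lambda_j^\beta(x)\}\,.
\]
We apply Lemma~\ref{lem:count} with $T=T_\alpha$, $S=T_\beta$, $E=Y_\beta$, and the
tiling by the $j$-runs of $T_\alpha$. Given such a run $I$, cut the $(j+1)$-blocks of
$T_\beta$ into intervals $J$ of length $|I|$. Suppose that $J$ meets $I\cap G_j$. Then
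$J\subseteq W(I)$. Moreover, $\lambda_j^\beta$ is constant on $J$ and smaller than
$|J|$, so $|J|$ is a multiple of $2^j\lambda_j^\beta$. Each value of $\tau_j^\beta$ thus
occupies exactly a fraction $2^{-j}$ of $J$. Since $\tau_j^\alpha$ is constant on $I$,
\[
 |I\cap J\cap G_j|\le2^{-j}|J|\,.
\]

Let each point of $G_j$ spread a unit mass evenly over its interval $J$. A point $z$
receives at most $2^{-j}$ from each run $I$ with $z\in W(I)$, and nothing from the
other runs. Therefore $\mu_\beta(G_j)\le3C2^{-j}$. Exchanging $\alpha$ and $\beta$, and
comparing the measures, we obtain
\[
 \mu_\alpha(\{x\in F;\ \tau_j^\alpha(x)=\tau_j^\beta(x),\
 \lambda_j^\alpha(x)\ne\lambda_j^\beta(x)\})\le6C^22^{-j}\,.
\]
The sum of these bounds over $j\ge k$ is $12C^22^{-k}$. So some $x\in F$ with
$\tau_k^\alpha(x)=\tau_k^\beta(x)$ avoids all these sets. At this point, equality of
the colors at a level $j\ge k$ gives $\lambda_j^\alpha=\lambda_j^\beta$. Since the
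numbers $L_j(a,i)$ are distinct, it gives both $\alpha_j=\beta_j$ and equality of the
colors at level $j+1$. The lemma follows by induction.
\end{proof}

\begin{theorem}[A Continuum of Orders]\label{thm:many}
Let $\Time=\Z$ or $\R$, and let $\eta\in[0,\infty]$. There is a family of continuum
many MPDS's of entropy $\eta$ whose spaces of tempered random variables are
pairwise not order isomorphic.
\end{theorem}

\begin{proof}
Let $\theta^\alpha$ be $T_\alpha$ in discrete time, and the flow over $T_\alpha$ with
roof $1$ in continuous time. Fix any MPDS $\theta'$, with section $(Y',\nu,S)$. It
suffices to show that only countably many $\theta^\alpha$ have a tempered space order
isomorphic to $\Rtp$. We use a separability argument of a kind familiar in orbit
equivalence theory~\cite{hjorth}.

Consider such an $\alpha$. Apply Proposition~\ref{prop:glue}, then
Proposition~\ref{prop:weak}(2), and then the latter again on the resulting set,
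with the two systems exchanged. We obtain a gluing, a set $F_\alpha\subseteq Y'$ and an
integer $C$ such that $T_\alpha$ and $S$ are $C$-comparable on $F_\alpha$, and
$\nu(F_\alpha)\ge1/C$.

If there are uncountably many such $\alpha$, then uncountably many share the same
$C$. Choose $k$ with $12C^42^{-k}<1/(2C^2)$. Since $L^1(\nu)$ is separable, there is an
infinite set of these $\alpha$ for which the integer-valued functions
$(1+\tau_k^\alpha)\one_{F_\alpha}$ are pairwise within distance $1/(2C)$. For
$\alpha,\beta$ in this set, $\tau_k^\alpha=\tau_k^\beta$ on a subset of
$F_\alpha\cap F_\beta$ of $\nu$-measure at least $1/(2C)$, hence of $\mu_\alpha$-measure
at least $1/(2C^2)$. The systems $T_\alpha$ and $T_\beta$, glued along
$F_\alpha\cap F_\beta$, are $C^2$-comparable there. By Lemma~\ref{lem:propagate},
$\alpha_j=\beta_j$ for all $j\ge k$. Only finitely many binary sequences can agree
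from the index $k$ on, which is a contradiction.
\end{proof}

\subsection{Discussion}

The dependence of the signal space $\Rt$ on the noise cannot in general be removed
by a monotone change of variables, even a nonlinear one. Theorem~\ref{thm:three}
describes this dependence completely for loosely Bernoulli noise.
Theorem~\ref{thm:many} shows that some such hypothesis is needed, and we do not
give a complete invariant for arbitrary noise.

\end{document}
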